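# A Short Proof that Three Generalized Gittins Indices Coincide

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sonin (2008) proved that the ratio, retirement and restart indices of a Markov chain with state-dependent termination are equal. We give a short proof that uses no optimality equation. The state space may be countable, and we assume only that the termination probability at the initial state is positive and that the expected total positive reward is finite. The proof shows that the value of every restart strategy is an average of the ratios that define the first index. If these assumptions hold at every state and termination is certain, the same averaging justifies each step of Sonin's elimination algorithm at which the required maximum exists. For finite chains it also proves two lemmas that he stated without proof.

*MSC:* 60J10; 60G40; 90C40

*Key words:* Gittins index, Markov chain, Restart problem, State elimination

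**1. Introduction.** This note has two aims. The main one is to simplify the proof of Theorem 1 of Sonin (2008). That theorem extends to a variable survival probability the descriptions of the Gittins (1979) index by retirement (Whittle (1980)) and by restart (Katehakis and Veinott (1987)). The other aim is to obtain his recursive algorithm from the same argument.

The argument is as follows. Cut a trajectory into blocks, and call the expected reward of a block, divided by its probability of termination, its *rate*. Then the expected total reward is the expected rate of the block in which termination occurs. Section 5 describes the earlier appearances of this idea and compares our proofs with the known ones.

Let $(Z_n)$ be a Markov chain on a countable set $X$, with transition probabilities $p(x,y)$ and an absorbing state $x_*$. Let $c$ be a real reward function with $c(x_*)=0$. We write $q(x)=p(x,x_*)=1-\beta(x)$ for the probability of termination at $x$, and $T\le\infty$ for the hitting time of $x_*$.

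Nothing is earned after $T$, so all stopping times are taken to satisfy $\tau\le T$. We put $Z_\infty=x_*$, so that a path which is never stopped receives no terminal reward. For $\tau>0$ let

$$R^\tau(x)=E_x\sum_{n<\tau}c(Z_n),\qquad Q^\tau(x)=P_x(Z_\tau=x_*)=P_x(\tau=T),\qquad \rho^\tau(x)=\frac{R^\tau(x)}{Q^\tau(x)} .$$

At the initial state $x\ne x_*$ we assume

$$q(x)>0,\qquad C(x):=E_x\sum_{n\ge0}c^+(Z_n)<\infty. \tag{1}$$

Thus $Q^\tau(x)\ge q(x)>0$ and $-\infty\le R^\tau(x)\le C(x)$. These are Sonin's assumptions that $\beta(x)<1$ and that the value is well defined and finite; see Section 6.

**2. The three indices and their equality.** The *generalized Gittins index* is

$$\alpha(x)=\sup_{\tau>0}\rho^\tau(x).$$

For constant $\beta$, the classical index is $(1-\beta)\alpha(x)$.

In the *retirement problem*, stopping before termination brings an additional reward $k$. Immediate stopping gives $k$, so the value and the retirement index are

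$$v(x,k)=\max\Big\{k,\ \sup_{\tau>0}\big[R^\tau(x)+(1-Q^\tau(x))k\big]\Big\},\qquad w(x)=\inf\{k: v(x,k)=k\}.$$

In the *restart problem*, the process begins at $x$. At each state $y\neq x_*$ one may either continue, earning $c(y)$ and moving according to $p(y,\cdot)$, or restart, earning $c(x)$ and moving according to $p(x,\cdot)$. Let $J(\pi)$ be the expected total reward of a strategy $\pi$, which may be randomized and may depend on the whole history. The restart index is $h(x)=\sup_\pi J(\pi)$.

In the following lemma, $Y_i$ is the reward of the $i$-th block, $\mathcal F_i$ is the information available when that block begins, and $r_i$ is its rate. The event $A_i$ says that the process terminates in this block, which we then call *fatal*. For a block that is not played, $Y_i=I(A_i)=r_i=0$.

**Lemma 1.** *Suppose that $E\sum_iY_i^+<\infty$, that $r_i$ is $\mathcal F_i$-measurable, and that $E(Y_i\mid\mathcal F_i)=r_iP(A_i\mid\mathcal F_i)$ for each $i$. Then*

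$$E\sum_iY_i=E\sum_i r_iI(A_i). \tag{2}$$

**Proof.** Conditioning on $\mathcal F_i$ gives $E\,r_i^+I(A_i)\le EY_i^+$ and $E\,r_iI(A_i)=EY_i$. By the inequality, the positive parts on both sides of (2) are summable, so the equalities may be summed over $i$. ∎

**Theorem 1.** *If (1) holds at $x$, then $\alpha(x)=w(x)=h(x)$.*

**Proof.** The equality $v(x,k)=k$ says that $R^\tau(x)\le kQ^\tau(x)$ for all $\tau>0$, that is, $\alpha(x)\le k$. Hence $w(x)=\alpha(x)$.

Now fix a restart strategy $\pi$, with all its random choices drawn in advance, and cut the trajectory at the restarts. Let $\mathcal F_i$ be generated by these draws and the first $i-1$ blocks. Given $\mathcal F_i$, block $i$, if played, is a fresh copy of the chain from $x$, run up to some stopping time $\tau_i>0$. It has expected reward $R^{\tau_i}(x)$, and it is the last block with probability $Q^{\tau_i}(x)\ge q(x)$.

The number $N$ of blocks therefore satisfies $P(N\ge i)\le(1-q(x))^{i-1}$. So $N<\infty$ almost surely, and $E\sum_iY_i^+\le C(x)/q(x)$. Lemma 1, with $A_i=\{N=i\}$, gives

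$$J(\pi)=E\,\rho^{\tau_N}(x). \tag{3}$$

The right side is at most $\alpha(x)$, and it equals $\rho^\tau(x)$ when $\pi$ uses the same $\tau$ in every block. Hence $h(x)=\alpha(x)$. ∎

**3. The elimination algorithm.** In this section and the next, we assume that (1) holds and that $P_x(T<\infty)=1$ for every $x\ne x_*$. If $X$ is finite, all of this follows from $q>0$.

Start with $X_1=X\setminus\{x_*\}$. Step $j$ works with the chain observed only in $X_j\cup\{x_*\}$. For $y\in X_j$ put

$$\sigma_j=\min\{n>0:Z_n\in X_j\cup\{x_*\}\},\qquad c_j(y)=R^{\sigma_j}(y),\qquad p_j(y,\cdot)=P_y(Z_{\sigma_j}=\cdot\,),$$

and $d_j(y)=c_j(y)/p_j(y,x_*)=\rho^{\sigma_j}(y)$. The step consists in finding

$$a_j=\max_{y\in X_j}d_j(y),\qquad D_j=\{y\in X_j:d_j(y)=a_j\},\qquad X_{j+1}=X_j\setminus D_j .$$

It can be carried out whenever this maximum exists. For finite $X$ the steps exhaust $X_1$.

This is Sonin's algorithm. Indeed, $(p_1,c_1)=(p,c)$, and by the strong Markov property $(p_{j+1},c_{j+1})$ is obtained from $(p_j,c_j)$ by skipping the visits to $D_j$ and accumulating their rewards. If $D_j=\{z\}$, the expected number of skipped visits after leaving $y$ is $m(y)=p_j(y,z)/(1-p_j(z,z))$, so

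$$p_{j+1}(y,\cdot)=p_j(y,\cdot)+m(y)p_j(z,\cdot),\qquad c_{j+1}(y)=c_j(y)+m(y)c_j(z).$$

A finite set $D_j$ can be removed one state at a time.

**Theorem 2.** *Under the assumptions of this section, suppose that steps $1,\dots,i$ can be carried out. Then $\alpha=a_i$ on $D_i$ and $\alpha<a_i$ on $X_{i+1}$. For $x\in D_i$, both $\sigma_i$ and $\sigma_{i+1}$ attain the supremum defining $\alpha(x)$.*

**Proof.** Fix $x\in X_i$ and $j\le i$. Let $L_j$ be the last state of $X_j$ visited before $T$. Say that a stopping time $\tau>0$ has *level $j$* if $Z_\tau\in X_j\cup\{x_*\}$.

For such a $\tau$, cut $[0,\tau)$ at the visits to $X_j$. Whether a block is played is known at its start, and $\tau$ never interrupts a block. By the strong Markov property, a block starting at $y$ therefore has rate $d_j(y)$. A fatal block is played exactly when $\tau=T$, and it starts at $L_j$. Lemma 1 applies because $C(x)<\infty$, and division by $Q^\tau(x)$ gives

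$$\rho^\tau(x)=E_x\big[d_j(L_j)\mid \tau=T\big]\le a_j. \tag{4}$$

For $j<i$, prolong $\tau$ to $\tau'=\min\{n\ge\tau:Z_n\in X_{j+1}\cup\{x_*\}\}$, which has both levels $j$ and $j+1$. This enlarges the conditioning event in (4) by $\{\tau<\tau'=T\}$. On the added event $Z_\tau\in X_j$, and $X_{j+1}$ is not visited from time $\tau$ on. So $L_j\in D_j$ there, and $d_j(L_j)$ takes its largest value $a_j$. Hence $\rho^{\tau'}(x)\ge\rho^\tau(x)$.

Every $\tau>0$ has level 1. Prolonging it $i-1$ times shows that $\alpha(x)$ is the supremum of $\rho^\tau(x)$ over stopping times of level $i$. We now use (4) with $j=i$.

If $x\in D_i$ and $\tau$ is $\sigma_i$ or $\sigma_{i+1}$, then $L_i\in D_i$ on $\{\tau=T\}$. So $\rho^\tau(x)$ equals the upper bound $a_i$.

If $x\in X_{i+1}$, the event $\{T=1\}$ has probability $q(x)$, is contained in $\{\tau=T\}$, and forces $L_i=x$. Hence $\alpha(x)\le a_i-q(x)(a_i-d_i(x))<a_i$. ∎

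**Example 1.** In Sonin's three-state example, $q\equiv0.1$, $c=(3,2,1)$, $p(1,1)=0.3$ and $p(2,1)=0.45$. Thus $d_1=(30,20,10)$ and $D_1=\{1\}$. Started at 2 and run until $\sigma_2$, the chain terminates from state 2 with probability $14/140$, and from state 1 with probability $9/140$. By (4),

$$d_2(2)=\frac{14\cdot20+9\cdot30}{23}=23.913\ldots,$$

which is his value of $\alpha(2)$.

The case $i=1$ of Theorem 2 corresponds to Sonin's Theorem 3. His proof of it asserts that $v(x,k)=k$ whenever $d_1(x)<k<a_1$, which fails in this example for $x=2$, $k=21$. The proof above does not need that assertion.

**4. Optimal stopping times and the representation identity.** Suppose also that every state of $X_1$ is removed at some step, as happens for finite $X$. The next two statements give Lemmas 1 and 2 of Sonin (2008), whose proofs are omitted there.

**Corollary 1.** *The value $\alpha(x)$ is attained at the first $n>0$ for which $n=T$ or $\alpha(Z_n)\le\alpha(x)$. It is also attained at the first $n>0$ for which $n=T$ or $\alpha(Z_n)<\alpha(x)$.*

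**Proof.** Theorem 2 gives $a_1>a_2>\cdots$, and hence $X_i=\{\alpha\le a_i\}$ and $X_{i+1}=\{\alpha<a_i\}$. For $x\in D_i$ the two times are thus $\sigma_i$ and $\sigma_{i+1}$. ∎

**Corollary 2.** $\displaystyle E_x\sum_{n\ge0}c(Z_n)=E_x\min_{0\le n<T}\alpha(Z_n).$

**Proof.** Start a block at time 0 and whenever $\alpha(Z_n)$ falls strictly below all its earlier values. By Corollary 1, a block starting at $y$ has rate $\alpha(y)$. The rate of the fatal block is therefore $\min_{n<T}\alpha(Z_n)$, and Lemma 1 applies. ∎

**5. Comparison with earlier proofs.** Sonin (2008) proves $\alpha=w$ using the threshold structure and continuity of $v(x,\cdot)$. For $\alpha=h$ he takes the optimality equation

$$h(x)=\sup_{\tau>0}\big[R^\tau(x)+(1-Q^\tau(x))h(x)\big] \tag{5}$$

from the theory of Markov decision processes, following Katehakis and Veinott (1987).

The shortest treatment known to us is Sonin (2011), which reduces the equality to a relation between three abstract optimization problems. There the restart problem is represented by an equation of the form (5). To reach the supremum over strategies, one must still show that this supremum is finite and satisfies (5).

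Our first paragraph in the proof of Theorem 1 is the usual linearization of a ratio, and we claim nothing new for it. The saving is in (3), which evaluates each strategy directly and gives both inequalities between $h$ and $\alpha$ at once. Equation (5) is neither derived nor solved.

For the algorithm, Sonin (2008) uses his Theorem 1, a verification result for optimal stopping, and his separately proved Elimination theorem. Formula (4) replaces all three.

The ideas behind our argument have clear precedents.

- Replacing the reward of a block by its rate, paid at termination, is a form of the fair charge of Weber (1992). The one-block identity in Lemma 1 appears in Cowan, Katehakis and Ross (2023, Section 4.1), who use it for the allocation of effort among several bandits.
- Luby, Sinclair and Zuckerman (1993) write the expected running time of a schedule of deterministic restarts as a convex combination of fixed-cutoff values. Formula (3) is the analogue for rewards and adaptive stopping.
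- Continuing through a state of largest ratio and then removing it is the device of Tsitsiklis (1994); see also Varaiya, Walrand and Buyukkoc (1985).
- Representations by a running minimum, as in Corollary 2, are known from Weber (1992) and Bank and El Karoui (2004).

Our contribution is the short derivation of Sonin's results from the single identity (2).

**6. Remarks on the assumptions.** *Integrability.* Sonin admits $\tau=\infty$ and assumes a finite value. If an expected total reward means expected gains minus expected losses, the rule that never stops has a well-defined reward below $+\infty$ exactly when $C(x)<\infty$.

One may instead form the sums $S_\tau=\sum_{n<\tau}c(Z_n)$ path by path before taking expectations. The proof of Theorem 1 is then unchanged, with $B=\sup_\tau E_xS_\tau^+$ in place of $C(x)$. This number is finite whenever every randomized stopping rule has a well-defined expected reward below $+\infty$. Indeed, if $E_xS_{\tau_m}^+\ge2^m$ for all $m\ge1$, the rule that uses $\tau_m$ with probability $2^{-m}$ has $E_xS_\tau^+=\infty$.

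*Paths that survive forever.* The convention $Z_\infty=x_*$ is implicit in Sonin's proof, which uses our formula for $v(x,k)$ together with a zero terminal reward at infinity. It matters only if $P_x(T=\infty)>0$, and then it cannot be dropped.

To see this, take states $n=1,2,\dots$ with $q(n)=2^{-n-1}$, $p(n,n+1)=1-q(n)$ and $c=-q$. Then $R^\tau(1)=-P_1(\tau=T<\infty)$. If surviving paths were not counted in $Q^\tau$, every ratio would equal $-1$, although never restarting earns at least $-1/2$.

With the convention, the same example has $\alpha(1)\ge-1/2$ while $d_1\equiv-1$. So Theorem 2 can fail without certain termination, even for $i=1$.

For $i=1$, certain termination may be replaced by $a_1\ge0$. Lemma 1 with one-step blocks then gives

$$R^\tau(x)=E_x\big[d_1(Z_{T-1});\ \tau=T<\infty\big]\le a_1Q^\tau(x)-q(x)\big(a_1-d_1(x)\big).$$

Hence $\alpha<a_1$ off $D_1$, while on $D_1$ the bound $a_1$ is attained by $\tau=1$.
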